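# Scenario optimization with absolutely regular data

Claude

*Autonomous unpublished manuscript*

**Abstract**
Garatti and Campi have shown that the risk of a consistent data-driven decision can be certified from its complexity when the data are independent and identically distributed. We determine what becomes of this certificate under dependence. We first extend their theorem to blocks of data with an arbitrary joint law, retaining their polynomial bound and adding an explicit term that vanishes under independence. We then consider stationary, absolutely regular sequences, with no condition on the mixing rate. Their certificate remains valid, at the same confidence and up to any prescribed additive tolerance, for the probability of failure over every horizon longer than a constant multiple of a mixing time. For each such sequence with an atomless marginal on a standard Borel space, their curve cannot be reduced by any constant factor. For the one-step risk, and for sufficiently small certified levels, we identify the price of dependence exactly. For each process, the infimum of the inflation factors that are valid at all confidence levels is the reciprocal of a lower extremal index.

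**Keywords** Scenario approach · Non-convex optimization · Dependent data · Absolute regularity · Extremal index

**Mathematics Subject Classification** 90C15 · 90C26 · 60G10 · 60G70 · 68T05

## 1 Introduction

Many decisions are based on data recorded over time, such as loads on a network, prices, or the states of a plant. The scenario approach turns such records into a decision and certifies its reliability from the same records. Its sharpest certificates assume that the records are independent, which successive measurements seldom are. This paper studies which part of the certificate survives dependence and by how much the remaining part must be corrected.

### 1.1 Scenario decisions

Let $(\Delta,\mathcal D)$ be a measurable space of scenarios and $\mathcal Z$ a set of decisions. For each $\delta\in\Delta$, a set $\mathcal Z_\delta\subseteq\mathcal Z$ specifies the decisions that are *appropriate* for $\delta$. Decisions are produced by maps $M_m:\Delta^m\to\mathcal Z$, $m=0,1,\ldots$, with the following property [1, 3].

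**Property 1** (consistency) Each $M_m$ is permutation invariant. Moreover, $M_{m+n}(\delta_1,\ldots,\delta_{m+n})=M_m(\delta_1,\ldots,\delta_m)$ if and only if $M_m(\delta_1,\ldots,\delta_m)$ is appropriate for all of $\delta_{m+1},\ldots,\delta_{m+n}$.

The basic example is the robust program

$$\min_{z\in\mathcal Z}\ \mathrm{cost}(z)\qquad\text{subject to: } z\in\mathcal Z_{\delta_i},\quad i=1,\ldots,m,\tag{1}$$

convex or not, provided that a solution exists and ties are broken by a fixed total order. Constraint relaxation and CVaR optimization also fit, after the decision is suitably augmented [1, Sect. 4]. Throughout, the sets $\{(\delta_1,\ldots,\delta_m,\delta):M_m(\delta_1,\ldots,\delta_m)\in\mathcal Z_\delta\}$ are assumed measurable.

Given scenarios $\delta_1,\ldots,\delta_N$ and $I\subseteq\{1,\ldots,N\}$, write $z_I$ for the decision computed from $(\delta_i)_{i\in I}$, and $z_N^*$ for the decision computed from all the scenarios.

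**Definition 1** (risk and complexity) The *risk* of $z$ under a law $\mathbb P$ on $\Delta$ is $V(z)=\mathbb P\{\delta:z\notin\mathcal Z_\delta\}$. The *complexity* is $s_N^*=\min\{|I|:z_I=z_N^*\}$.

### 1.2 The results of [1] and their limitations

For a function $\epsilon:\{0,\ldots,N\}\to[0,1]$, let $\gamma_N^*$ be the infimum of $\xi(1)$ over the polynomials $\xi$ of degree at most $N$ such that

$$\frac{\xi^{(k)}(u)}{k!}\ge\binom Nk u^{N-k}\,\mathbf 1_{u<1-\epsilon(k)},\qquad u\in[0,1],\quad k=0,\ldots,N.\tag{2}$$

For $\beta\in(0,1)$ and $k<N$, let $\epsilon_N(k)=\epsilon_{N,\beta}(k)$ be the unique root $v\in(0,1)$ of

$$\frac1N\sum_{m=k}^{N-1}\frac{\binom mk}{\binom Nk}(1-v)^{m-N}=\frac1\beta,\tag{3}$$

and set $\epsilon_N(N)=1$. Garatti and Campi proved the following result, which removes the non-degeneracy assumption of [2].

**Theorem 1** (Theorems 3 and 4, and Sect. 5.2, in [1]) *If the maps satisfy Property 1 and the scenarios are i.i.d. with law $\mathbb P$, then*

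$$\mathbb P^N\{V(z_N^*)>\epsilon(s_N^*)\}\le\gamma_N^*.$$

*For the choice $\epsilon=\epsilon_N$, one has $\gamma_N^*\le\beta$.*

Calafiore [4] has recently shown that the probability of exceeding the curve $\epsilon_N$ can be arbitrarily close to $\beta$. He also found the exact worst case for every nondecreasing curve when the maps have the order structure of an optimization problem. For i.i.d. data, the confidence attached to $\epsilon_N$ is therefore final. The limitation addressed here is the i.i.d. assumption itself.

### 1.3 The role of independence

One might expect that a fast decay of correlations can replace independence. It cannot.

**Example 1** (a spectral gap is not enough) Let $\Delta=[0,1]^{\mathbb N}$ carry the product uniform law, and fix $\lambda\in(0,1)$. Consider the stationary Markov chain in which, at each step, each coordinate is independently kept with probability $\lambda$ and otherwise redrawn. Its transition operator is a tensor product of self-adjoint operators with eigenvalues $1$ and $\lambda$, so its norm on mean-zero functions is $\lambda$.

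Minimize $j$ over $(j,y)\in\mathbb N\times[0,1]$, subject to the $j$-th coordinate of every scenario being $y$. Break ties by the smallest $y$, and add a fallback decision that is always appropriate and least preferred. This is a program of type (1).

Almost surely, some coordinate is never redrawn up to time $N$, and every redrawn coordinate differs in $\delta_1$ and $\delta_N$. Hence these two scenarios reproduce the solution. For every $N$, and however small $\lambda$ is, we have $s_N^*\le2$ and $V(z_N^*)=1$ almost surely.

We therefore measure dependence in total variation, which leads to absolute regularity, also called β-mixing [15]. The usual tool in this setting is to delete gaps from the record and treat the remaining blocks as independent, at the cost of an additive error [8]. Two difficulties arise. The decision $z_N^*$ also depends on the scenarios in the gaps. Moreover, the bound $\gamma_N^*$ results from comparing many deletion patterns with large weights, and these weights would amplify an error paid for each pattern.

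### 1.4 The contribution of this paper

Sect. 2 presents Theorem 2, a finite-sample bound for an arbitrary joint law that contains Theorem 1. Its proof rests on a decoupling that serves all deletion patterns at once. Where the decoupling fails locally, the failure can be charged to the complexity instead of the confidence.

Sect. 3 treats stationary, absolutely regular sequences with any mixing rate.

- Theorem 3 shows that the unmodified curve $\epsilon_N$ certifies, with confidence $1-\beta$ and up to a tolerance, the probability of failure over horizons that are long compared with a mixing time.
- Theorem 4 shows that this curve is tight for each individual process with an atomless marginal on a standard Borel space.
- Theorem 5 determines, for each process, the critical factor by which small certificates must be inflated in order to bound $V(z_N^*)$ at all confidence levels.

The proofs are in Sect. 4.

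## 2 A theory of scenario decision-making for dependent scenarios

Let $(\delta_1,\ldots,\delta_N)$ have an arbitrary joint law $\mathbb Q$, and write $\delta_{i:j}=(\delta_i,\ldots,\delta_j)$.

A *gap* $G$ is specified by two indices $1\le i<j\le N$ and consists of the indices strictly between them. It may be empty, and empty gaps at different positions are regarded as distinct. Its *mixing coefficient* $b_G$ is the total variation distance (the supremum over events) between the law of $(\delta_{1:i},\delta_{j:N})$ and the product of the laws of $\delta_{1:i}$ and $\delta_{j:N}$. We use the increasing function

$$\psi(b)=b\ln(e/b),\quad 0<b\le1,\qquad\psi(0)=0.$$

A *partition* is a deterministic division of $\{1,\ldots,N\}$ into consecutive intervals $B_1,G_1,B_2,\ldots,G_{n-1},B_n$, where the *blocks* $B_j$ are nonempty and the $G_j$ are gaps. The *window* $W_j$ is the union of $B_j$ with the gaps adjacent to it. The partition is used only for certification, and $z_N^*$ is always computed from all $N$ scenarios.

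**Definition 2** (block risk and block complexity) For a fixed decision $z$, let

$$V_j(z)=\mathbb Q\{z\notin\mathcal Z_{\delta_i}\text{ for some }i\in B_j\}.$$

For $k<n$, let $\bar V_k(z)$ be the average of the $n-k$ smallest numbers among $V_1(z),\ldots,V_n(z)$, and set $\bar V_n(z)=1$. The *block complexity* $\kappa^*$ is the smallest number of windows met by a set $I$ with $z_I=z_N^*$.

An index in a block lies in one window and an index in a gap lies in two, so $\kappa^*\le2s_N^*$. As with $V(z_N^*)$, the quantity $V_j(z_N^*)$ refers to a fresh record, independent of the one used for the design.

**Theorem 2** (arbitrary joint law) *Let the maps satisfy Property 1. Fix a partition with $n$ blocks, an integer $r\ge0$ and a function $\epsilon:\{0,\ldots,n\}\to[0,1]$. Let $\hat k$ be any integer-valued statistic with $\min\{\kappa^*+2r,n\}\le\hat k\le n$. Then, for any $\mathbb Q$,*

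$$\mathbb Q\{\bar V_{\hat k}(z_N^*)>\epsilon(\hat k)\}\le\gamma_n^*+\frac1{r+1}\sum_{j=1}^{n-1}\psi(b_{G_j}),$$

*where $\gamma_n^*$ is defined by (2) with $n$ in place of $N$.*

*Proof* See Sect. 4.2.

For i.i.d. scenarios, take singleton blocks, empty gaps, $r=0$ and $\hat k=s_N^*$. The last term vanishes and the bound of Theorem 1 is recovered.

### 2.1 On the practical use of Theorem 2

Let $(\delta_i)_{i\ge1}$ be stationary, with law $\mathbb Q$ and marginal $\mathbb P$. Define $b(g)$ as the supremum over $i$ of the total variation distance between the law of $(\delta_{1:i},\delta_{i+g+1:\infty})$ and the product of its two marginals. The sequence is *absolutely regular* if $b(g)\to0$ as $g\to\infty$.

**Definition 3** (risk over a horizon) For $A\in\mathcal D$, let $h_t(A)=\mathbb Q\{\delta_i\in A\text{ for some }i\le t\}$. The *risk of $z$ over the horizon $t$* is $H_t(z)=h_t(\{\delta:z\notin\mathcal Z_\delta\})$.

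Thus $H_t(z)$ is the probability of at least one failure in $t$ steps of operation, and $H_1=V$. If all blocks have length at least $L$ and all gaps have length $g$, then $\bar V_k\ge H_L$ and Theorem 2 gives

$$\mathbb Q\{H_L(z_N^*)>\epsilon_n(\hat k)\}\le\beta+\frac{n-1}{r+1}\,\psi(b(g)).\tag{4}$$

The only quantitative knowledge of the process needed in (4) is an upper bound on the single number $b(g)$. Any sub-list that reproduces the decision supplies a valid $\hat k$. Under fast mixing one takes $r=0$. Under slow mixing, a larger $r$ reduces the last term in exchange for a larger $\hat k$.

### 2.2 A comparison with earlier results

Recent extensions of the scenario theory allow a change of law between design and deployment [5], or several independent datasets [6]. For finitely dependent data, one can recover independence by keeping only well-separated scenarios, as in [7], but this certifies a different decision. Bounds that use all the dependent data have been obtained from the capacity of the decision class [8, 11], from uniform stability [9], and from compression under Dobrushin's condition [10]. These results do not contain Theorem 1 or give its sharp constants.

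Part of our proof deletes scenarios that do not affect the decision and uses them as test data. For i.i.d. data, this is a probabilistic reading of inequality (21) in [1], and it is the idea behind the bounds for stable compression in [12, 13]; see also [14]. The new ingredient is Lemma 1, which makes this argument available under dependence.

## 3 Stationary scenarios

### 3.1 The risk over a horizon

For i.i.d. scenarios, $H_t=1-(1-V)^t$. The certificate $V(z_N^*)\le\epsilon_N(s_N^*)$ is then equivalent to $H_t(z_N^*)\le1-(1-\epsilon_N(s_N^*))^t$, for any $t\ge1$. It is this second form that survives dependence.

**Theorem 3** (risk over a horizon) *For all $\beta,\eta\in(0,1)$ there is a constant $c>0$, depending only on $\beta$ and $\eta$, with the following property. Let the scenarios be stationary, let $g\ge1$ satisfy $b(g)\le c$, and let the maps satisfy Property 1. Then, for every $N$, with probability at least $1-\beta$,*

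$$H_t(z_N^*)\le1-\big(1-\epsilon_N(s_N^*)\big)^t+\eta\qquad\text{for all integers }t\ge g/c.\tag{5}$$

*Proof* See Sect. 4.4.

Every absolutely regular sequence admits such a $g$. The sample size, the complexity, the curve and the confidence are those of the i.i.d. theory. The mixing time $g$ enters only through the shortest horizon covered.

**Remark 1** (mean time to failure) Write $\epsilon=\epsilon_N(s_N^*)$. Splitting the sum at $t=\ln(1/\eta)/\epsilon$ shows that $\sum_{t\ge0}\min\{\eta,(1-\epsilon)^t\}\le\eta\ln(e^2/\eta)/\epsilon$. Hence, when (5) holds, the mean time to the first failure satisfies

$$\sum_{t\ge0}\big(1-H_t(z_N^*)\big)\ge\frac{1-\eta\ln(e^2/\eta)}{\epsilon_N(s_N^*)}-\lceil g/c\rceil.$$

The next theorem shows that even full knowledge of the process does not allow the curve to be scaled down.

**Theorem 4** (tightness for each process) *Let $\Delta$ be a standard Borel space, and let the scenarios be stationary and absolutely regular, with an atomless marginal. For all $\beta,\rho\in(0,1)$ there is $\eta>0$ such that, for every sufficiently large $N$, some program of type (1) satisfies*

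$$\mathbb Q\Big\{H_N(z_N^*)>1-\big(1-\rho\,\epsilon_N(s_N^*)\big)^N+\eta\Big\}>\beta.$$

*Proof* See Sect. 4.5.

### 3.2 The one-step risk

Under dependence, failures can come in clusters. The quantity $H_t$ counts a cluster once, whereas $V$ counts all its members. The relevant conversion factor is a version of Leadbetter's extremal index [16], taken uniformly over rare sets.

**Definition 4** (lower extremal index) For a stationary sequence, set

$$\theta=\liminf_{x\downarrow0}\ \liminf_{L\to\infty}\ \frac1x\inf\{h_L(A):\mathbb P(A)\ge x/L\}\in[0,\infty].$$

If $\mathbb P$ is atomless, the union bound gives $\theta\le1$, with equality in the i.i.d. case.

**Definition 5** (valid factor) A number $\rho>0$ is a *valid factor* for the sequence if, for every $\beta\in(0,1)$, there is $\epsilon_0>0$ such that

$$\mathbb Q\{\epsilon_N(s_N^*)\le\epsilon_0\ \text{ and }\ V(z_N^*)>\rho\,\epsilon_N(s_N^*)\}\le\beta$$

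for all $N$ and all decision problems satisfying Property 1.

**Theorem 5** (the price of dependence) *For any stationary, absolutely regular sequence, every $\rho>1/\theta$ is a valid factor, and no $\rho<1/\theta$ is. In particular, a valid factor exists if and only if $\theta>0$.*

*Proof* See Sect. 4.6.

The endpoint $\rho=1/\theta$ is not decided here. The threshold $\epsilon_0$ depends on the process, and the constant $c$ in Theorem 3 has not been optimized. For numerical certificates one should use (4).

### 3.3 Two examples

**Example 2** (Markov chains) Consider a stationary chain whose transition operator $\mathsf K$ has norm at most $\lambda<1$ on the mean-zero functions of $L^2(\mathbb P)$. We use a standard argument for expander walks [18]. Write $\mathsf K=(1-\lambda)\mathsf E+\lambda\mathsf C$, where $\mathsf E$ is the projection on constants and $\|\mathsf C\|\le1$. Let $v=\mathbb P(A)$ and let $\mathsf D$ be multiplication by $\mathbf 1_{\Delta\setminus A}$. Then $\|\mathsf{DKD}\|\le1-(1-\lambda)v$, so

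$$1-h_L(A)=\langle\mathsf D1,(\mathsf{DKD})^{L-1}\mathsf D1\rangle\le(1-v)\big(1-(1-\lambda)v\big)^{L-1}.\tag{6}$$

Hence $\theta\ge1-\lambda$. With the confidence given by (4), we also obtain the explicit certificate

$$V(z_N^*)\le\frac{1-(1-\epsilon_n(\hat k))^{1/L}}{1-\lambda}.$$

Equality holds in (6) for the chain that keeps its state with probability $\lambda$ and otherwise redraws it from $\mathbb P$. This chain has $b(g)\le\lambda^{g+1}$, so for atomless $\mathbb P$ its critical factor is exactly $1/(1-\lambda)$. The chain of Example 1 also has $\theta\ge1-\lambda$, which shows that absolute regularity cannot be dropped from Theorem 5.

**Example 3** (Gaussian autoregression) A stationary scalar Gaussian autoregression with coefficient $\lambda\in(0,1)$ is absolutely regular [15]. For $\mathbb P(A)=v$ and $j\ge1$, Gebelein's inequality and hypercontractivity [19] give

$$\mathbb Q\{\delta_1\in A,\ \delta_{1+j}\in A\}\le\min\{v^2+\lambda^jv,\ v^{2/(1+\lambda)}\}.$$

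By shrinking $A$, it suffices to take $v=x/L$ in Definition 4. For every $J$, Bonferroni's inequality yields

$$h_L(A)\ge x-LJ(x/L)^{2/(1+\lambda)}-x^2-x\lambda^J/(1-\lambda).$$

Letting $L\to\infty$, then $J\to\infty$, and then $x\downarrow0$ gives $\theta=1$. The critical factor is therefore $1$, however close $\lambda$ is to $1$.

## 4 Proofs

### 4.1 Simultaneous decoupling

**Lemma 1** *To every gap $G$ one can associate a measurable function $w_G:\Delta^N\to[0,1]$ so that the following hold.*

*(a) $\mathbb E[1-w_G]\le\psi(b_G)$.*

*(b) Suppose that deleting the gaps $G_1,\ldots,G_r$ cuts the record into nonempty segments $X_0,\ldots,X_r$. Let $X_0',\ldots,X_r'$ be independent, with $X_l'$ distributed as $X_l$. Then, for every measurable $f\ge0$,*

$$\mathbb E\Big[f(X_0,\ldots,X_r)\prod_{l=1}^rw_{G_l}\Big]\le\mathbb Ef(X_0',\ldots,X_r').$$

*Proof* Let $G$ lie between $i$ and $j$. For $1\le a\le i$, let $\mu_a$ be the law of $(\delta_{a:i},\delta_{j:N})$ and $\nu_a$ the product of its two marginals. Let $p_a,q_a$ be their respective densities with respect to $\mu_a+\nu_a$. Put $\ell_{a,G}=q_a/p_a$, with value $\infty$ where $p_a=0$. Then

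$$\int f\,\ell_{a,G}\,\mathrm d\mu_a\le\int f\,\mathrm d\nu_a\qquad\text{for all measurable }f\ge0.\tag{7}$$

Define $w_G=\min\{1,\ell_{1,G},\ldots,\ell_{i,G}\}$.

(a) Fix $u\in(0,1)$. Split $E=\{w_G<1-u\}$ into disjoint events $E_a$ according to the largest $a$ with $\ell_{a,G}<1-u$. The event $E_a$ depends only on $(\delta_{a:i},\delta_{j:N})$, and $\nu_a(E_a)\le(1-u)\mu_a(E_a)$. Since $\mu_a,\nu_a$ are marginals of $\mu_1,\nu_1$, summing over $a$ gives $\nu_1(E)\le(1-u)\mu_1(E)$. Thus $u\mu_1(E)\le\mu_1(E)-\nu_1(E)\le b_G$, and

$$\mathbb E[1-w_G]\le\int_0^1\min\{1,b_G/u\}\,\mathrm du=\psi(b_G).$$

(b) List the gaps from left to right, let $G_l$ lie between $i_l$ and $j_l$, and set $j_0=1$. Bound $w_{G_l}$ by $\ell_{j_{l-1},G_l}$. For $l\ge2$, these factors depend only on $\delta_{j_1:N}$, while $f$ depends only on $(X_0,\delta_{j_1:N})$. By (7), the expectation does not decrease if we remove the first factor and make $X_0$ independent of $\delta_{j_1:N}$. Now fix $X_0$. The list $\delta_{j_1:N}$ has its original law, so the same step applies to $G_2$, and so on. □

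### 4.2 Proof of Theorem 2

Enlarge the probability space with variables $\zeta_G$, one for each gap, that are uniform on $[0,1]$ and independent of each other and of the scenarios. We write $\Pr$ for the enlarged probability. Call $G$ *bad* if $\zeta_G>w_G$. By Lemma 1(a), this has probability at most $\psi(b_G)$. Whether a gap is bad does not depend on any partition, a fact that will matter in Sect. 4.4.

**Lemma 2** *Fix a partition with $n$ blocks and a function $\epsilon:\{0,\ldots,n\}\to[0,1]$, and let $r^*$ be the number of bad gaps in the partition. For any $\{0,\ldots,n\}$-valued random variable $\hat k$,*

$$\Pr\big\{\hat k\ge\min\{\kappa^*+2r^*,n\}\ \text{ and }\ \bar V_{\hat k}(z_N^*)>\epsilon(\hat k)\big\}\le\gamma_n^*.\tag{8}$$

*Proof* For $T\subseteq\{1,\ldots,n\}$, let $J_T$ be the complement of $\bigcup_{j\in T}W_j$, and let $\pi_T(z)=\prod_{j\in T}(1-V_j(z))$. Call $T$ *removable* if $z_{J_T}=z_N^*$ and no gap adjacent to a block of $T$ is bad. With the conventions $1/0=\infty$ and $0\cdot\infty=0$, we claim that

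$$\mathbb E\big[\mathbf 1_{T\text{ removable}}\cdot\pi_T(z_N^*)^{-1}\big]\le1.\tag{9}$$

Delete the gaps adjacent to the blocks of $T$. Each $B_j$ with $j\in T$ becomes a segment, and the other segments together form $J_T$. For $\alpha>0$, consider the following function of the segments:

$$f=\frac{\mathbf 1\{z_{J_T}\in\mathcal Z_{\delta_i}\text{ for all }i\in\bigcup_{j\in T}B_j\}}{\pi_T(z_{J_T})+\alpha}.$$

If $T$ is removable, Property 1 gives $f=1/(\pi_T(z_N^*)+\alpha)$. Given the scenarios, the probability that none of the deleted gaps is bad is the product of their weights $w_G$. Lemma 1(b) therefore bounds $\mathbb E[\mathbf 1_{T\text{ removable}}/(\pi_T(z_N^*)+\alpha)]$ by the expectation of $f$ under independent segments. In that expectation, integrating first over the blocks of $T$ gives $\pi_T(z_{J_T})/(\pi_T(z_{J_T})+\alpha)\le1$. Letting $\alpha\downarrow0$ proves (9).

It follows that the variables

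$$Y_m=\binom n{n-m}^{-1}\sum_{|T|=n-m}\mathbf 1_{T\text{ removable}}\cdot\pi_T(z_N^*)^{-1},\qquad m=0,\ldots,n,$$

have expectation at most $1$. Let $\xi(u)=\sum_m\lambda_mu^m$ satisfy (2) with $n$ in place of $N$. Taking $u=0$ shows that every $\lambda_m\ge0$. We prove that $\sum_m\lambda_mY_m\ge1$ on the event in (8). Markov's inequality then bounds the probability of this event by $\sum_m\lambda_m=\xi(1)$, and the lemma follows by taking the infimum.

Write $k=\hat k$. If $k=n$, the event forces $\epsilon(n)<1$, so (2) gives $\lambda_n\ge1$. Since $Y_n=1$, this case is settled.

Let $k<n$, and take $I$ attaining $\kappa^*$. Since $k\ge\kappa^*+2r^*$, there is a set $F$ of exactly $n-k$ blocks whose windows miss $I$ and which are adjacent to no bad gap. By Property 1, $z_I$ is appropriate for every scenario outside $I$, so $z_J=z_N^*$ for every $J\supseteq I$. Hence every $T\subseteq F$ is removable.

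Choose $u\in(0,1-\epsilon(k))$ with $u\ge1-\bar V_k(z_N^*)$. The arithmetic mean of $1-V_j(z_N^*)$ over $F$ is at most $u$, and so is the geometric mean. For $k\le m\le n$, a second use of the arithmetic–geometric mean inequality shows that the average of $\pi_T(z_N^*)^{-1}$ over the subsets $T\subseteq F$ of size $n-m$ is at least $u^{m-n}$. Therefore

$$Y_m\ge\frac{\binom{n-k}{n-m}}{\binom n{n-m}}u^{m-n}=\frac{\binom mk}{\binom nk}u^{m-n},\qquad\text{and}\qquad\sum_m\lambda_mY_m\ge\frac{\xi^{(k)}(u)/k!}{\binom nku^{n-k}}\ge1.\qquad\square$$

On $\{r^*\le r\}$, the statistic $\hat k$ of Theorem 2 meets the first condition in (8). By Markov's inequality, $\Pr\{r^*\ge r+1\}\le\sum_j\psi(b_{G_j})/(r+1)$. This proves Theorem 2. □

### 4.3 Two auxiliary lemmas

Let $x_k(\beta)$ be the unique positive solution of

$$\int_0^1u^ke^{(1-u)x}\,\mathrm du=\frac1\beta.\tag{10}$$

**Lemma 3** *The following hold.*

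*(a) $\epsilon_N(k)\ge k/N$ and $\epsilon_N(0)\ge(1-\beta)/N$.*

*(b) For fixed $k$, $N\epsilon_{N,\beta}(k)\to x_k(\beta)$ as $N\to\infty$.*

*(c) $x_k(\beta^\sigma)\le\sigma x_k(\beta)$ for all $\sigma\ge1$ and all $k$.*

*(d) $x_k(\beta)$ increases with $k$, and $\limsup_kx_k(\beta)/k\le1$.*

*Proof* (a) The left side of (3) increases with $v$. For $k<N$ and $v=k/N$, the sequence $\binom mk(1-v)^m$ is nondecreasing on $k\le m\le N$, so the left side is at most $1$. For $k=0$, (3) implies $\beta\ge(1-v)^N\ge1-Nv$.

(b) At $v=x/N$, the left side of (3) converges to the integral in (10) by Riemann approximation. Both are strictly increasing in $x$, so the roots converge.

(c) The measure $u^k\mathrm du$ has mass at most $1$. By Hölder's inequality, the integral in (10) at $\sigma x$ is at least the $\sigma$-th power of its value at $x$.

(d) The integral decreases with $k$. At $x=\sigma k$ with $\sigma>1$ it tends to infinity with $k$, because $ue^{\sigma(1-u)}>1$ for $u$ slightly below $1$. □

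The next lemma is a one-sided form of the classical exponential approximation for hitting times [16, 17].

**Lemma 4** *Let the scenarios be stationary and let $j,g,L$ be positive integers with $L\ge2jg$ and $b(g)\le1/(4j)$. If $h_L(A)\le y\le1/2$, then for every integer $q\ge1$,*

$$1-h_{qL}(A)\ge\exp\Big(-\frac{qy}{1-y}\Big)-\frac{2q}j.$$

*Proof* Place $j$ intervals of length $g$ in $\{1,\ldots,L\}$, separated by gaps of length $g$. Repeated use of the definition of $b(g)$ gives $1/2\le1-h_L(A)\le(1-h_g(A))^j+1/4$. Hence $h_g(A)\le(\ln4)/j$, and $h_g(A)+b(g)\le2/j$.

Next cover $\{1,\ldots,qL\}$ by $q$ intervals of length $L$ and $q-1$ intervening gaps of length $g$. The intervals all avoid $A$ with probability at least $(1-y)^q-qb(g)$, and each gap contains a visit to $A$ with probability $h_g(A)$. Finally, $1-y\ge e^{-y/(1-y)}$. □

### 4.4 Proof of Theorem 3

We bound the risk over one short horizon, chosen according to the complexity, and extend the bound by Lemma 4. All complexities share the same set of bad gaps, which is why no mixing rate is needed.

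*Step 1 [constants].* Let $\Lambda=\ln(1/\eta)$. Choose an integer $R\ge4$ so large that $a=1/R$ satisfies

$$\frac{2a+(1+a)^6w}{1-2a}\le w+\frac\eta2\qquad\text{for }0\le w\le\Lambda.\tag{11}$$

Put $\beta'=\beta^{1+a}$, and choose $K\ge1$ with $2\sum_{k>K}e^{-a^2k}\le(\beta-\beta')/2$. By Lemma 3(b) and (c), there is $\bar n>K$ such that

$$\epsilon_{\bar n,\beta'}(k)\le\min\Big\{2a,\ \frac{(1+a)^2x_k(\beta)}{\bar n+1}\Big\}\qquad\text{for }k\le K.$$

Define

$$(n_k,y_k)=\begin{cases}(\bar n,\ \epsilon_{\bar n,\beta'}(k)),&k\le K,\\(Rk,\ a+4a^2),&k>K.\end{cases}$$

Then $y_k\le2a\le1/2$ and $y_*=\min_ky_k>0$. Let $j=\lceil4(\Lambda+1)/(\eta y_*)\rceil$. Choose an integer $\bar p>\max\{4R,2j,K\}$ with $\beta'\bar p/(\bar p-K)<(\beta+\beta')/2$.

Call $k$ *moderate* if $g\max\{k,1\}\le c_1N$. Here $c_1>0$ is chosen so small that every moderate $k$ satisfies

$$p_k:=\Big\lfloor\frac N{(n_k+1)g}\Big\rfloor\ge\bar p,\qquad\text{and}\qquad N\epsilon_N(k)\ge\frac{x_k(\beta)}{1+a}\ \text{ if }k\le K.$$

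This is possible because $n_k+1\le(\bar n+R+1)\max\{k,1\}$, and because the existence of a moderate $k$ implies $N\ge1/c_1$.

Finally, choose $c>0$ such that $c\le1/(4j)$, $c\Lambda\le(1-\beta)c_1$, and

$$\frac{\bar p}{\bar p-K}\big(\beta'+\bar n\psi(c)\big)+\frac{32\psi(c)}{a^2}\le\frac{\beta+\beta'}2.\tag{12}$$

The constants $R,K,\bar n,j,\bar p,c_1,c$ depend only on $\beta$ and $\eta$.

For moderate $k$, put $L_k=(p_k-1)g$. Since $N/(n_k+1)<(p_k+1)g$ and $p_k>4R$, we have $L_k\ge N/((1+a)(n_k+1))$. It follows that

$$y_k\le(1+a)^6L_k\,\epsilon_N(k).\tag{13}$$

For $k\le K$, this comes from the choices of $\bar n$ and $c_1$. For $k>K$, Lemma 3(a) gives $L_k\epsilon_N(k)\ge a/(1+a)^2$, while $y_k\le a(1+a)^4$.

*Step 2 [partitions].* Call $\{(i-1)g+1,\ldots,ig\}$ the $i$-th *cell*. Every cell contained in $\{2,\ldots,N-1\}$ is a gap. Let $\Omega$ be the event that at most $a^2N/(32g)$ of these cells are bad. By Markov's inequality, $\Pr(\Omega^c)\le32\psi(c)/a^2$.

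Fix a moderate $k$, and write $n=n_k$ and $p=p_k$. For $d=1,\ldots,p$, consider the partition whose gaps are the cells numbered $lp+d$, $l=1,\ldots,n-1$. Since $(n+1)pg\le N$, all its blocks have length at least $L_k$, so all its block risks are at least $H_{L_k}$. Different values of $d$ use disjoint sets of cells.

Let $\kappa_d$ be the block complexity and $r_d$ the number of bad gaps of the $d$-th partition. Take a smallest set $I$ with $z_I=z_N^*$, and let $e_d$ count its elements in the gaps of that partition. Then

$$\kappa_d\le s_N^*+e_d,\qquad\sum_{d=1}^pe_d\le s_N^*.\tag{14}$$

*Step 3 [one horizon].* For moderate $k$, let $E_k=\{s_N^*=k,\ H_{L_k}(z_N^*)>y_k\}$. We show that the union of these events has probability at most $\beta$.

The moderate values $k\le K$ share the same $p$ partitions. Apply Lemma 2 to the $d$-th one, with the curve $\epsilon_{\bar n,\beta'}$ and $\hat k=\min\{s_N^*,\bar n\}$. Since $\Pr\{r_d>0\}\le\bar n\psi(c)$,

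$$\Pr\Big(\bigcup_{k\le K}E_k\cap\{\kappa_d\le s_N^*\}\Big)\le\beta'+\bar n\psi(c).$$

If $s_N^*\le K$, then (14) shows that $\kappa_d\le s_N^*$ for at least $p-K$ values of $d$. Summing over $d$ gives

$$\Pr\Big(\bigcup_{k\le K}E_k\Big)\le\frac{\bar p}{\bar p-K}\big(\beta'+\bar n\psi(c)\big).\tag{15}$$

Now let $k>K$ be moderate, so that $n=k/a$. We have $N/g\le(n+1)(p+1)\le4np$. Thus, on $E_k\cap\Omega$,

$$\frac1p\sum_{d=1}^p(e_d+2r_d)\le\frac kp+\frac{a^2n}4\le\frac{ak}2.$$

At least half of the values of $d$ therefore satisfy $\kappa_d+2r_d\le k'$, where $k'=\lfloor(1+a)k\rfloor$.

Apply Lemma 2 with the constant $\hat k=k'$ and the curve equal to $y_k$ at $k'$ and to $1$ elsewhere. Take $m=n-k\ge k'$. As in [4, eq. (17)], a single monomial suffices: the polynomial $\xi(u)=\binom n{k'}\binom m{k'}^{-1}(1-y_k)^ku^m$ satisfies (2). Since $k'/m\le a(1+a)/(1-a)\le a+3a^2=y_k-a^2$,

$$\gamma_n^*\le(1-y_k)^k\prod_{i=m+1}^n\frac i{i-k'}\le\Big(\frac{1-y_k}{1-k'/m}\Big)^k\le e^{-a^2k}.$$

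Summing over $d$ gives $\Pr(E_k\cap\Omega)\le2e^{-a^2k}$. Together with (12), (15) and the choice of $K$, this proves $\Pr(\bigcup_kE_k)\le\beta$.

*Step 4 [all horizons].* Suppose that no $E_k$ occurs. Write $k=s_N^*$ and $\epsilon=\epsilon_N(k)$, and let $t\ge g/c$.

If $\epsilon t\ge\Lambda$, then $(1-\epsilon)^t\le\eta$ and (5) is trivial. This covers every $k$ that is not moderate, because Lemma 3(a) then gives $\epsilon t\ge(1-\beta)c_1/c\ge\Lambda$.

Otherwise, $\epsilon t<\Lambda$, $k$ is moderate and $H_{L_k}(z_N^*)\le y_k$. Put $q=\lceil t/L_k\rceil$. By (13) and (11),

$$\frac{qy_k}{1-y_k}\le\frac{2a+(1+a)^6\epsilon t}{1-2a}\le\epsilon t+\frac\eta2.$$

In particular, $q\le(\Lambda+1)/y_*$, so $2q/j\le\eta/2$. Since $L_k\ge2jg$ and $t\le qL_k$, Lemma 4 gives

$$1-H_t(z_N^*)\ge e^{-\epsilon t-\eta/2}-\frac\eta2\ge(1-\epsilon)^t-\eta.\qquad\square$$

### 4.5 Proof of Theorem 4

For i.i.d. data, sharpness of the curve comes from a boundary-crossing problem for uniform order statistics; see [4, Sect. 3] and the work of Paccagnan and Tirlea discussed there. We embed the Poisson limit of this problem in the given process by labeling the scenarios at random.

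*Step 1 [a Poisson identity].* Fix $\rho'\in(\rho,1)$, and put $\tilde\beta=\beta^{\rho'}>\beta$ and $\tilde x_k=x_k(\tilde\beta)$. By Lemma 3(c), $\tilde x_k\ge\rho'x_k(\beta)>\rho x_k(\beta)$.

For a Poisson counting process $\Pi$, let $k^\circ=\inf\{k\ge0:\Pi(\tilde x_k)\le k\}$. Denote by $P_u$ the law of $\Pi$ at rate $u$. Since the $\tilde x_k$ increase, the event $\{k^\circ=k\}$ depends only on the process on $[0,\tilde x_k]$ and forces exactly $k$ points there. Hence

$$P_u\{k^\circ=k\}=u^ke^{(1-u)\tilde x_k}P_1\{k^\circ=k\}.$$

For $u<1$, Lemma 3(d) and the law of large numbers give $P_u\{k^\circ<\infty\}=1$. Summing over $k$, integrating over $u\in(0,1)$ and using (10), we find $P_1\{k^\circ<\infty\}=\tilde\beta$. Fix $K$ with $P_1\{k^\circ\le K\}>\beta$, and set

$$\eta=\frac13\min_{k\le K}\big(e^{-\rho x_k(\beta)}-e^{-\tilde x_k}\big)>0.$$

*Step 2 [distinct scenarios].* Let $D_N$ be the number of distinct values among $\delta_1,\ldots,\delta_N$. Counting each value at its last occurrence shows that

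$$\mathbb ED_N/N\to\nu:=\mathbb Q\{\delta_i\ne\delta_1\text{ for all }i>1\}.$$

The count is subadditive, and absolute regularity implies ergodicity. By Kingman's subadditive ergodic theorem [20], $D_N/N\to\nu$ almost surely.

Moreover, $\nu>0$. Otherwise, almost surely every value would recur, so $\delta_1$ would occur in $\delta_{g+2:\infty}$ for every $g$. This event has probability zero under the product of the marginals, because $\mathbb P$ is atomless. We would then have $b(g)=1$ for all $g$.

*Step 3 [the program].* Let $v_k=\tilde x_k/(\nu N)$, with $N$ so large that $v_K<1$. Given a measurable labeling $\omega:\Delta\to[0,1]$, put $A_k=\{\omega\le v_k\}$. The decisions are the pairs $(k,S)$ with $0\le k\le K$, $S\subseteq\Delta$ and $|S|\le k$. Such a pair has cost $k$ and is appropriate for $\delta$ unless $\delta\in A_k\setminus S$. We add a fallback decision of cost $K+1$ that is always appropriate.

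Program (1) selects the least $k$ for which $A_k$ contains at most $k$ distinct scenarios, or the fallback if there is no such $k$. In the former case, minimality implies that $A_k$ contains exactly $k$ distinct scenarios. They form $S$, so the solution is unique. One copy of each is necessary and sufficient to reproduce it. Hence $s_N^*=k$ and, since $\mathbb P(S)=0$, $H_N(z_N^*)=h_N(A_k)$.

*Step 4 [the labeling].* Identify $\Delta$ with a Borel subset of $[0,1]$. For each $N$, divide it into finitely many pieces so fine that, with probability at least $1-1/N$, all distinct values in two independent records of length $N$ lie in distinct pieces. Let $\omega$ be constant on each piece, with independent uniform values that are also independent of the scenarios.

Except on an event of vanishing probability, the $D_N$ distinct scenarios carry independent uniform labels. By Step 2, their counts in $A_0,\ldots,A_K$ converge jointly in law to $\Pi(\tilde x_0),\ldots,\Pi(\tilde x_K)$ under $P_1$. The probability that the fallback is not selected thus tends to $P_1\{k^\circ\le K\}$.

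Two independent records almost surely share no value. If $D_N'$ is the count for the second record, then

$$\mathbb E_\omega[1-h_N(A_k)]=\mathbb E(1-v_k)^{D_N}+o(1)\to e^{-\tilde x_k},$$

$$\mathbb E_\omega[(1-h_N(A_k))^2]=\mathbb E(1-v_k)^{D_N+D_N'}+o(1)\to e^{-2\tilde x_k}.$$

Thus $h_N(A_k)\to1-e^{-\tilde x_k}$ in probability, for each $k\le K$. On the other hand, $(1-\rho\epsilon_N(k))^N\to e^{-\rho x_k(\beta)}$ by Lemma 3(b).

By the choice of $\eta$, for all large $N$ the event in the theorem has probability greater than $\beta$ on average over $\omega$. Some deterministic labeling therefore has the same property. □

### 4.6 Proof of Theorem 5

*Every $\rho>1/\theta$ is valid.* Choose $\theta'\in(1/\rho,\theta)$. By Definition 4, there are $x>0$ and $L_0$ such that $h_L(A)\ge\theta'x$ whenever $L\ge L_0$ and $\mathbb P(A)\ge x/L$. Put $\eta=x(\theta'-1/\rho)/2\in(0,1)$. Given $\beta$, take $c$ from Theorem 3 and $g\ge1$ with $b(g)\le c$. Choose $\epsilon_0\in(0,\eta)$ with $x/(\rho\epsilon_0)\ge\max\{L_0,g/c\}$.

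Suppose that $\epsilon=\epsilon_N(s_N^*)\le\epsilon_0$ and $V(z_N^*)>\rho\epsilon$. For $t=\lceil x/(\rho\epsilon)\rceil$ we have $t\ge\max\{L_0,g/c\}$ and $V(z_N^*)\ge x/t$. Hence

$$H_t(z_N^*)\ge\theta'x=\frac x\rho+2\eta>t\epsilon+\eta\ge1-(1-\epsilon)^t+\eta.$$

Thus (5) fails, and this has probability at most $\beta$.

*No $\rho<1/\theta$ is valid.* Choose $\theta'\in(\theta,1/\rho)$. By Definition 4, we can fix $x>0$ with the following two properties:

- $y=\theta'x\le1/2$ and $\sigma=\rho\theta'/(1-y)<1$;
- for infinitely many $L$, there is a set $A_L$ with $\mathbb P(A_L)\ge x/L$ and $h_L(A_L)\le y$.

Take an integer $q$ so large that $X=qx/\rho$ exceeds $1$ and

$$\beta:=\frac{X-1}{e^{X-1}-1}<e^{-\sigma X}.$$

By (10), $x_0(\beta)=X-1$.

Let $N=qL$, and minimize $z\in\{0,1\}$ subject to $z\ge\mathbf 1_{A_L}(\delta_i)$, $i=1,\ldots,N$. If no scenario falls in $A_L$, then $s_N^*=0$ and $V(z_N^*)\ge x/L=\rho X/N$. For large $L$, Lemma 3(b) shows that this exceeds $\rho\epsilon_N(0)$, and that $\epsilon_N(0)$ is below any given $\epsilon_0$.

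By absolute regularity, for each $j$ there is a $g$ with $b(g)\le1/(4j)$. Lemma 4 therefore applies with any fixed $j$ once $L$ is large. Consequently, along the chosen values of $L$,

$$\liminf_L\big(1-h_{qL}(A_L)\big)\ge e^{-qy/(1-y)}=e^{-\sigma X}>\beta.$$

Hence the inequality in Definition 5 fails for this $\beta$, whatever the choice of $\epsilon_0$. □
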